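# Random Learning Rates Suffice: Stationary Distribution and Global Convergence of Momentum SGD for Every Analytic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) with momentum whose two scalar coefficients are random and nonnegative, and to which no noise vector is added. Such a method is in general not ergodic, because it may stay forever in a set of measure zero. We construct a variant, Rayleigh SGD, and prove that it nevertheless has a limiting distribution and finds global minima, for every real-analytic loss with mild growth and from almost every initial parameter. We assume nothing about the rank of the gradient noise, the critical points, or the symmetries of the loss. The stationary distribution is a weighted Gibbs measure divided by the volume of a set of parameters that the algorithm cannot distinguish. At inverse temperature $\beta$, its excess risk for smooth regularized losses is $O(r\beta^{-1}\log\beta)$. Here the effective dimension $r$ is at most the number of parameters and can be much smaller. The proof shows that the directions generated by the gradients at a generic point always lead to a global minimizer, even when they span a small subspace.

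## 1 Introduction

Stochastic gradient descent (SGD) is a local method. Every update is assembled from gradients of the training losses, and a gradient gives no evident indication of where a better basin lies. It is natural to ask how much randomness such a method needs in order to optimize globally.

Stationary distributions give a standard answer. With isotropic Gaussian noise added to each update, the law of the parameter approaches a Gibbs measure, which concentrates on the global minima at low temperature (Welling & Teh, 2011; Raginsky et al., 2017). The argument uses noise in every direction. Mini-batch noise has rank at most the number of samples, so it is degenerate in an over-parameterized model.

Yoshida, Nakakita & Imaizumi (2025) proposed to randomize the learning rate instead. They asked whether an SGD variant with degenerate update directions can have a stationary distribution, and what its form is. They also suggested that such a method may converge globally. Their analysis compares Poisson SGD on a torus with a sampler whose velocity is refreshed isotropically. As Remark 3 explains, this comparison leaves the question open.

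The main obstacle is that the usual intermediate goal, ergodicity, is false. For a rotation-invariant loss, a method that only combines gradients never leaves a line through the origin. The same confinement occurs, in a larger subspace, for an over-parameterized linear model with weight decay. We therefore ask:

> *Can random scalar coefficients make SGD converge globally even when it cannot explore the parameter space, and which distribution does it then reach?*

### 1.1 Our Contribution

We answer this question for analytic losses on $\mathbb R^d$. Our algorithm, *Rayleigh SGD*, is a modification of Poisson SGD. Its velocity changes only by subtracting a nonnegative multiple of a mini-batch gradient. We prove the following.

1. **Stationary distribution (Theorem 1).** From any initialization with a density, the law of the last iterate converges in total variation. Up to an equivalence that preserves every training loss, the limit is explicit and does not depend on the initialization.
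2. **Global convergence (Theorem 2).** From every initial point outside a closed null set, the best loss converges almost surely to the global minimum. The limiting excess risk of the last iterate has the order known for Langevin dynamics, with $d$ replaced by an effective dimension $r\le d$.
3. **Limits of the result (Proposition 3).** For $C^\infty$ losses, global convergence fails for every method that only combines gradients. For analytic losses, our algorithm admits no iteration bound in terms of the dimension and the usual smoothness constants. Our theorems are accordingly asymptotic in the number of iterations.

On the technical side, we close the training losses under the operation $(a,b)\mapsto\langle\nabla a,\nabla b\rangle$. The generic common level sets of the resulting functions are parallel to one another. As a result, each generic starting point has access to a copy of the whole loss landscape (Theorem 4). This fact takes the place of ergodicity.

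### 1.2 Related Work

Raginsky et al. (2017) prove global guarantees for stochastic gradient Langevin dynamics (SGLD). Azizian et al. (2024) describe the long-run distribution of SGD under nondegenerate noise. With degenerate noise, Ziyin et al. (2023) compute stationary distributions of diagonal linear networks and observe a loss of ergodicity. Random learning rates were studied by Blier et al. (2019) and Musso (2020). Josz & Ouyang (2025) show that gradient descent can converge to any local minimum of a smooth semialgebraic function from a suitably chosen initial point.

Our algorithm descends from the bouncy particle sampler (Peters & de With, 2012; Bouchard-Côté et al., 2018). The ergodicity theorems of Deligiannidis et al. (2019) and Durmus et al. (2020) for that sampler use isotropic refreshment. The zigzag process needs no refreshment (Bierkens et al., 2019), but it changes its velocity along coordinate axes. We take the resampling of the velocity component parallel to the gradient from forward event-chain Monte Carlo (Michel et al., 2020). The use of mini-batches in the event rate follows Pakman et al. (2017). Scalar noise also drives the thermostat of Leimkuhler et al. (2009), who prove ergodicity for harmonic potentials with distinct frequencies.

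Several tools come from other fields. The bracket identity (9) is the symmetric product of mechanical control theory (Lewis & Murray, 1997), and Lemma 11 adapts the rank argument of Krener (1974). Mendes & Radeschi (2020) relate algebras of polynomials to partitions into equidistant submanifolds. Our Jacobian computation follows the focal-point idea of Alexandrino & Radeschi (2015), and Proposition 6 is a measure contraction inequality in the spirit of Ohta (2007). We prove the versions that we need. To our knowledge, the stationary distribution and global convergence below have not been obtained without a nondegeneracy assumption.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|P-P'\|_{\rm TV}=\sup_B|P(B)-P'(B)|$. For smooth functions, $\Gamma(a,b)=\langle\nabla a,\nabla b\rangle$, and $D^ka$ is the $k$-th derivative as a symmetric multilinear form. Volume on a zero-dimensional manifold is counting measure.

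## 2 Preliminary

### 2.1 Problem Setup: Empirical Risk Minimization

Fix samples $z_1,\dots,z_n$ and write $\ell_i(\theta)=\ell(z_i;\theta)$ for $\theta\in\mathbb R^d$. Any regularizer is included in $\ell_i$. The empirical risk and its minimum are
$$L(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad L^*=\min_\theta L(\theta).$$
A mini-batch of size $m$ is a tuple $I=(i_1,\dots,i_m)\in[n]^m$. We put $L_I=m^{-1}\sum_j\ell_{i_j}$ and $g_I=\nabla L_I$. The uniform average over $I$ is denoted by $\mathbb E_I$, so $\mathbb E_Ig_I=\nabla L$. Taking $n=1$ covers full-batch optimization.

### 2.2 Stochastic Gradient Descent with Momentum

We use the same general recursion as Yoshida et al. (2025):
$$\theta_k=\theta_{k-1}+\eta_kv_{k-1},\qquad v_k=v_{k-1}-\alpha_k\,g_{I_k}(\theta_k).\tag{1}$$
We require $v_0=0$, $\eta_k>0$ and $\alpha_k\ge0$. Eliminating the velocity gives the heavy-ball form
$$\theta_{k+1}=\theta_k-\eta_{k+1}\alpha_k\,g_{I_k}(\theta_k)+\frac{\eta_{k+1}}{\eta_k}(\theta_k-\theta_{k-1}).$$
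In particular, $\theta_k-\theta_0$ always lies in the span of the observed gradients.

## 3 Our SGD Variant: Rayleigh SGD

Fix an inverse temperature $\beta>0$ and a constant $C_P>0$, and define
$$\lambda(\theta,v)=C_P+\beta\,\mathbb E_I\langle g_I(\theta),v\rangle_+ .$$
The learning rate is the first arrival time of a Poisson process along the current ray:
$$P(\eta_k\ge t)=\exp\Big(-\int_0^t\lambda(\theta_{k-1}+sv_{k-1},v_{k-1})\,ds\Big).\tag{2}$$
When the velocity is updated with $g=g_{I_k}(\theta_k)$, we draw $R_k$ from the Rayleigh density $ue^{-u^2/2}$ on $(0,\infty)$ and set
$$\alpha_k=\frac{\langle g,v_{k-1}\rangle}{\|g\|^2}+\frac{R_k}{\|g\|}.\tag{3}$$
The component of the velocity along $g$ becomes $-R_k$, and the other components do not change.

**Algorithm 1 (Rayleigh SGD).** The inputs are $\theta_0$ and $\beta,C_P,\eta_0>0$.

1. Set $v_0=0$ and $K_0=2dn$.
2. *Warm-up.* For $k=1,\dots,K_0$, apply (1) with the gradient of $\ell_i$, where $i\equiv k\pmod n$, and with independent $\eta_k,\alpha_k\sim{\rm Unif}(0,\eta_0)$.
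3. *Main phase.* For $k>K_0$:
   - Draw $\eta_k$ from (2) and set $\theta_k=\theta_{k-1}+\eta_kv_{k-1}$.
   - With probability $C_P/\lambda(\theta_k,v_{k-1})$, set $v_k=v_{k-1}$. We call this step *idle*.
   - Otherwise, draw $I_k$ with probability proportional to $\langle g_{I_k}(\theta_k),v_{k-1}\rangle_+$ and update $v_k$ by (1) and (3).

The warm-up scale $\eta_0$ may be arbitrarily small.

**Remark 1 (Only mini-batch gradients are needed).** Let $M(\theta)\ge\max_i\|\nabla\ell_i(\theta)\|$ be a known positive continuous bound. Propose times along the ray at rate $\beta M(\theta)\|v\|$. At each proposal, draw a fresh uniform mini-batch and accept with probability $\langle g_I,v\rangle_+/(M(\theta)\|v\|)$. Together with an independent idle clock of rate $C_P$, this Poisson thinning implements the main phase exactly.

**Remark 2 (Comparison with Poisson SGD).** Poisson SGD starts with a unit velocity and reflects it, so its speed is constant. On $\mathbb R^d$ with $L=\|\theta\|^2$, conservation of angular momentum then gives $\|\theta_k\|\ge\|\theta_0\wedge v_0\|$ for all $k$. We start at rest and let the speed vary. We also draw the mini-batch at the end of each move, which makes the stationary distribution exact for every batch size.

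## 4 Convergence Theory for Rayleigh SGD

### 4.1 Stationary Distribution of Rayleigh SGD

#### 4.1.1 Assumption

**Assumption 1 (Loss function).** Each $\ell_i$ is real-analytic on $\mathbb R^d$, and $\|\nabla\ell_i\|$ is bounded by a polynomial in $\|\theta\|$. Moreover, $L(\theta)/\log\|\theta\|\to\infty$ as $\|\theta\|\to\infty$.

This covers networks of any width and depth with sigmoid, tanh, softplus or GELU activations, trained with squared or cross-entropy loss and weight decay. The data are arbitrary.

#### 4.1.2 Statement of Convergence

We first describe what the algorithm can distinguish.

**Definition 1 (Classes and effective dimension).** Let $\mathcal A$ be the smallest real vector space of functions that contains $\ell_1,\dots,\ell_n$ and is closed under $\Gamma$.

- Write $\theta\sim\theta'$ if $a(\theta)=a(\theta')$ for all $a\in\mathcal A$. The *class* of $\theta$ is denoted by $[\theta]$. A union of classes is called *saturated*.
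- Put $H_\theta=\{\nabla a(\theta):a\in\mathcal A\}$. The *effective dimension* is $r=\max_\theta\dim H_\theta$.
- A point is *regular* if $\dim H_\theta=r$. The set of regular points is $\Theta_{\rm reg}$.

Any set defined through the training losses $\ell_1(\theta),\dots,\ell_n(\theta)$ is saturated. Lemma 8 shows that $\Theta_{\rm reg}$ is open and has full measure, and that each regular class is a compact manifold of dimension $d-r$.

Let $V(\theta)$ be the $(d-r)$-dimensional volume of the connected component of $[\theta]$ that contains $\theta$. On $\Theta_{\rm reg}$, define
$$\mu_\beta(d\theta)\ \propto\ \Big(C_P+\frac{\beta}{\sqrt{2\pi}}\,\mathbb E_I\|g_I(\theta)\|\Big)\frac{\exp(-\beta L(\theta))}{V(\theta)}\,d\theta.\tag{4}$$
The algorithm does not use $\mathcal A$, $r$ or $V$.

**Theorem 1 (Stationary distribution of Rayleigh SGD).** *Suppose that Assumption 1 holds, and fix any $\beta,C_P,\eta_0>0$ and any batch size. Then (4) defines a probability measure, and the following hold.*

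*(i) For every $\theta_0\in\Theta_{\rm reg}$,*
$$\lim_{K\to\infty}\ \sup_{B}\,\big|P(\theta_K\in B)-\mu_\beta(B)\big|=0,$$
*where $B$ ranges over saturated Borel sets. For each such $B$, the fraction of the first $K$ iterates that lie in $B$ converges almost surely to $\mu_\beta(B)$.*

*(ii) If $\theta_0$ has a Lebesgue density, the law of $(\theta_K,v_K)$ converges in total variation to a stationary distribution of the main phase. Its $\theta$-marginal is $h\mu_\beta$, where $h(\theta+v)=h(\theta)$ for almost every $\theta$ and almost every $v\in H_\theta$. The measures $h\mu_\beta$ and $\mu_\beta$ agree on saturated sets.*

*(iii) If $r=d$, then $V\equiv1$, and the law of $\theta_K$ converges to $\mu_\beta$ in total variation from every $\theta_0\in\Theta_{\rm reg}$.*

Degeneracy thus has two effects. The factor $h$ records what the algorithm remembers of its initialization, and it has no influence on the distribution of the training losses. The factor $1/V$ removes the preference of the Gibbs measure for parameters with a large family of equivalent copies.

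**Remark 3 (Comparison with the earlier bound).** Yoshida et al. (2025, Theorem 1) bound the Wasserstein distance from the law of Poisson SGD to a target $\mu$ by $d_K=4\sqrt dK\varepsilon+W\kappa^K$, where $\varepsilon=1/C_P$. In $K$ steps, their iterate travels at most $\sqrt dK\varepsilon\le d_K/4$ in expected $\ell_1$-distance. The triangle inequality therefore gives $d_K\ge\frac45\mathcal W_1(\delta_{\theta_0},\mu)$. That bound is small only if the initial point is already close to the target.

### 4.2 Global Convergence

For an explicit risk bound we add a standard condition.

**Assumption 2.** Each $\ell_i$ is nonnegative and has a $c_1$-Lipschitz gradient, and $L(\theta)\ge c_0\|\theta\|^2$ for some $c_0>0$.

**Theorem 2 (Global convergence of Rayleigh SGD).** *Suppose that Assumption 1 holds, and let $\theta_0\in\Theta_{\rm reg}$.*

*(i) For every $\beta>0$, we have $\min_{k\le K}L(\theta_k)\to L^*$ almost surely. For every $\epsilon>0$,*
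$$\lim_{\beta\to\infty}\lim_{K\to\infty}P\big(L(\theta_K)>L^*+\epsilon\big)=0.$$

*(ii) If Assumption 2 also holds and $\delta\in(0,1)$, then the event*
$$L(\theta_K)-L^*\le\frac r\beta\log\Big(\frac{14c_1}{c_0}\Big(1+\frac{\beta L^*}{r}\Big)\Big)+\frac2\beta\log\frac{1+\sqrt{c_1\beta(2+\beta L^*)}/C_P}{\delta}$$
*has limiting probability at least $1-\delta$ as $K\to\infty$.*

The corresponding bound for the Gibbs measure has order $d\beta^{-1}\log\beta$ (Raginsky et al., 2017). Restricting the updates to gradient directions does not worsen this order, and it improves the order when $r\ll d$.

The next result explains why we assume analyticity and give no rate in $K$.

**Proposition 3 (Limits of global convergence).** *Let $d\ge2$, $n=1$ and $\theta_0\sim\mathcal N(0,I_d)$.*

*(i) There is a $C^\infty$ loss satisfying Assumption 2 with the following property. With probability at least $2/3$, every method whose iterates lie in $\theta_0$ plus the span of its previous gradients has $L(\theta_k)\ge L^*+1$ for all $k$.*

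*(ii) Fix $\beta,C_P,\eta_0$. For every $K$, there is a loss satisfying Assumptions 1 and 2, with $c_0,c_1$ independent of $K$ and $L^*\le2$, on which Rayleigh SGD has $\min_{k\le K}L(\theta_k)\ge L^*+1/2$ with probability at least $1/2$.*

## 5 Proof Outline

### 5.1 Overview

The state of the algorithm stays almost surely in the $(d+r)$-dimensional manifold
$$\mathcal M=\{(\theta,v):\theta\in\Theta_{\rm reg},\ v\in H_\theta\}.$$
We proceed in three steps. (I) The directions in $H_\theta$ reach every class. (II) Straight motion on $\mathcal M$ preserves an explicit volume, which yields a stationary distribution. (III) The random coefficients generate all directions in $H_\theta$, which yields convergence.

### 5.2 Every Class Can Be Reached

**Theorem 4.** *For every regular $\theta$ and every $p\in\mathbb R^d$, there is $v\in H_\theta$ with $\|v\|\le\|p-\theta\|$ and $\theta+v\sim p$. In particular, $\theta+H_\theta$ contains a global minimizer of $L$.*

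The shortest segment from $[\theta]$ to $p$ is normal to $[\theta]$. Analyticity allows us to move this segment so that it starts at $\theta$, without changing any function of $\mathcal A$ along it.

### 5.3 The Invariant Volume

Put $\omega(d\theta)=d\theta/V(\theta)$. On $\mathcal M$, put $\hat\omega=\omega(d\theta)\,dv$, where $dv$ is Lebesgue measure on $H_\theta$. Let $\varphi_t(\theta,v)=(\theta+tv,v)$.

**Theorem 5.** *For every $t\in\mathbb R$, the map $\varphi_t$ is a diffeomorphism between two open subsets of $\mathcal M$ of full measure, and it preserves $\hat\omega$.*

The density $1/V$ can be unbounded. The following inequality shows that $\omega$ still behaves like an $r$-dimensional volume. It gives both the normalizability of (4) and the risk bound.

**Proposition 6.** *Let $Z$ be nonempty, closed and saturated, and let $s\in(0,1)$. Put $T_s\theta=s\theta+(1-s)p(\theta)$, where $p(\theta)$ is the nearest point of $Z$, which is unique for almost every $\theta$. Then every Borel function $\phi\ge0$ satisfies*
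$$\int\phi(T_s\theta)\,\omega(d\theta)\le s^{-r}\int\phi\,d\omega.$$

### 5.4 Convergence without Ergodicity

A function conserved by the algorithm is invariant under straight motion and under changes of velocity along $\nabla\ell_i$. A double Lie bracket of these motions changes the velocity along $\nabla\Gamma(\ell_i,\ell_j)$. By iteration, a conserved function does not depend on $v\in H_\theta$. The geometry behind Theorem 4 then shows that it has the same average on almost every class. Conserved functions may therefore exist, but they cannot bias the loss.

## 6 Examples

**Full effective dimension.** Suppose that $L$ has one critical point $p$ whose Hessian $A$ has distinct nonzero eigenvalues. Put $a_1=L$ and $a_{j+1}=\frac12\Gamma(L,a_j)$. Then $\nabla a_j(p+x)=A^jx+O(\|x\|^2)$. By the Vandermonde determinant, $Ax,\dots,A^dx$ are independent for generic $x$. Hence $r=d$, and Theorem 1(iii) applies regardless of the other critical points.

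**Over-parameterized linear models.** Let $\ell_i(\theta)=\phi_i(\langle x_i,\theta\rangle)+c_0\|\theta\|^2$ with $d>n$, where $\phi_i\ge0$ is analytic, has a bounded second derivative, and may be non-convex. Orthogonal maps that fix every $x_i$ preserve every function in $\mathcal A$, so $r\le n+1$. The bound of Theorem 2(ii) is then independent of $d$. Under the Gibbs measure, the directions orthogonal to the data alone contribute at least $(d-n)/(2\beta)$ to the expected excess risk.

## 7 Conclusion

Random nonnegative coefficients make momentum SGD globally convergent on every analytic loss with mild growth. The algorithm need not explore the parameter space, because the part that it explores already contains an equivalent copy of almost every parameter. Its stationary distribution reflects this through the volume factor in (4).

Three questions remain open. The first is to obtain rates that depend on the individual loss. The second is to identify the factor $h$ in general. The third is whether global convergence holds for every such loss without momentum.

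## A Supportive Information

Assumption 1 is in force in Appendices A–F. For $b\in\mathcal A$, write $\Phi_b(\theta)=\theta+\nabla b(\theta)$. We use repeatedly that a nonzero analytic function on a connected manifold has a null zero set, which is countable in dimension one.

**Lemma 7.** *If $b\in\mathcal A$ and $\theta\sim\theta'$, then $\Phi_b(\theta)\sim\Phi_b(\theta')$.*

*Proof.* We show by induction on $k$ that
$$D^ka[\nabla b_1,\dots,\nabla b_k]\in\mathcal A\qquad\text{for all }a,b_1,\dots,b_k\in\mathcal A.$$
The cases $k=0,1$ hold by definition. Let $c=D^ka[\nabla b,\dots,\nabla b]$. Since $\nabla^2b\,\nabla b=\frac12\nabla\Gamma(b,b)$,
$$D^{k+1}a[\nabla b,\dots,\nabla b]=\Gamma(b,c)-\tfrac k2D^ka[\nabla\Gamma(b,b),\nabla b,\dots,\nabla b]\in\mathcal A.$$
Polarization completes the induction.

The analytic functions $t\mapsto a(\theta+t\nabla b(\theta))$ and $t\mapsto a(\theta'+t\nabla b(\theta'))$ therefore have the same derivatives at zero. They agree on $\mathbb R$, and in particular at $t=1$. ∎

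**Lemma 8.** *The set $\Theta_{\rm reg}$ is open and saturated. Its complement is null in every affine subspace through a regular point, and countable in every line through one. Each regular class $C$ is a compact analytic submanifold of dimension $d-r$, with $T_yC=H_y^\perp$.*

*Proof.* A point is regular exactly when $\det(\Gamma(a_i,a_j))_{i,j\le r}$ is nonzero there for some $a_1,\dots,a_r\in\mathcal A$. These determinants are analytic and constant on classes. This proves the first two claims.

Near a regular point, the gradients of such $a_1,\dots,a_r$ span $H_\theta$. Hence every $a\in\mathcal A$ is constant on the connected local level sets of $(a_1,\dots,a_r)$, and the class coincides locally with one of them. A class is closed, and it is bounded because $L\in\mathcal A$ tends to infinity. ∎

**Lemma 9 (Transport between classes).** *Let $C$ be a regular class and $b\in\mathcal A$, and suppose that the class $C'$ containing $\Phi_b(C)$ is regular. Then:*

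*(a) There is $b'\in\mathcal A$ with $\nabla b'\circ\Phi_b=\nabla b$ on $C$, and $\Phi_b:C\to C'$ is a diffeomorphism.*

*(b) Its Jacobian at $y\in C$ is $V(\Phi_b(y))/V(y)$.*

*Proof.* (a) Fix $\theta\in C$ and put $v=\nabla b(\theta)$. For small $t$, the map $\Phi_{tb}$ immerses $C$ in a regular class, so
$$H_{\theta+tv}^\perp=(I+t\nabla^2b(\theta))H_\theta^\perp.$$
For $\xi\in H_\theta^\perp$, we have
$$\langle v,(I+t\nabla^2b)\xi\rangle=\langle\nabla b+\tfrac t2\nabla\Gamma(b,b),\xi\rangle=0.$$
Thus $v\in H_{\theta+tv}$ for small $t$. For any $a_1,\dots,a_r\in\mathcal A$, the product $v\wedge\nabla a_1(\theta+tv)\wedge\dots\wedge\nabla a_r(\theta+tv)$ vanishes for small $t$, and by analyticity for all $t$. Since $\theta+v$ is regular, $v=\nabla b'(\theta+v)$ for some $b'\in\mathcal A$.

By Lemma 7, the three quantities
$$\|\nabla b(y)\|^2,\qquad\|\nabla b'(\Phi_b(y))\|^2,\qquad\langle\nabla b(y),\nabla b'(\Phi_b(y))\rangle=\partial_tb'(\Phi_{tb}(y))\big|_{t=1}$$
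are constant on $C$. All three equal $\|v\|^2$ at $\theta$, so $\nabla b'\circ\Phi_b=\nabla b$ on $C$. Hence $\Phi_{-b'}$ is a left inverse of $\Phi_b$. The same argument shows that $\Phi_{-b'}:C'\to C$ has a left inverse, so the two maps are mutually inverse.

(b) Let $S_y^b$ be the compression of $\nabla^2b(y)$ to $T_yC$. We first show that its eigenvalues are locally constant in $y\in C$.

Write $y_t=\Phi_{tb}(y)$. This point is regular for all $t$ outside a countable set that does not depend on $y$. For such $t$, part (a) shows that $I+t\nabla^2b(y)$ maps $T_yC$ bijectively onto $H_{y_t}^\perp$. Therefore $I+tS_y^b$ is singular exactly when $H_{y_t}^\perp\cap H_y\ne\{0\}$. Equivalently, some $c\in\mathcal A$ satisfies
$$\Gamma(c,c)(y)>0\quad\text{and}\quad\partial_sa(\Phi_{tb+sc}(y))\big|_{s=0}=0\ \text{ for all }a\in\mathcal A.$$
By Lemma 7, this condition does not depend on $y\in C$. All eigenvalues of the symmetric operators $S_y^b$ thus lie in one countable set. Being continuous in $y$, they are locally constant. This holds for every regular class and every $b\in\mathcal A$.

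Let $J(y,t)$ be the Jacobian of $\Phi_{tb}$ restricted to $C$. For small $t$, part (a) gives $b_t\in\mathcal A$ with $\nabla b_t(y_t)=\nabla b(y)$ on $C$. Then $\Phi_{(t+s)b}=\Phi_{sb_t}\circ\Phi_{tb}$ on $C$, so
$$\partial_t\log J(y,t)=\operatorname{tr}S^{b_t}_{y_t}.$$
Hence $J(\cdot,t)$ is constant on each component of $C$ for small $t$. Since $J(y,t)^2$ is a polynomial in $t$, the same holds at $t=1$. A constant Jacobian of a diffeomorphism between two components is the ratio of their volumes. ∎

For a regular class $C$, let $\sigma_C$ be the probability measure proportional to ${\rm vol}_C/V$. By Lemma 9, $\Phi_b$ carries $\sigma_C$ to $\sigma_{C'}$. For Borel $\phi\ge0$, put $\bar\phi(\theta)=\int\phi\,d\sigma_{[\theta]}$.

**Lemma 10 (Averaging over classes).** *The function $V$ is continuous, and $\int\phi\,d\omega=\int\bar\phi\,d\omega$. If $h\ge0$ satisfies $h(\theta+v)=h(\theta)$ for $\hat\omega$-almost every $(\theta,v)$, then $\bar h$ is almost everywhere constant.*

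*Proof.* Fix a regular class $C$. Choose $a_1,\dots,a_r\in\mathcal A$ whose gradients are orthonormal at one point of $C$, and hence at all of them. For $u\in\mathbb R^r$, put
$$E(y,u)=y+\sum_ju_j\nabla a_j(y).$$
For small $\epsilon$, the map $E$ is a diffeomorphism from $C\times\{\|u\|<\epsilon\}$ onto an open tube in $\Theta_{\rm reg}$. By Lemma 9, it maps each slice $C\times\{u\}$ onto a class. So the tube is saturated and $V$ is continuous on it.

The map $(a_1,\dots,a_r)\circ E$ depends only on $u$, and its derivative at zero is the identity. After shrinking $\epsilon$, the classes in the tube are exactly the level sets of the submersion $(a_1,\dots,a_r)$. Its coarea factor $\det(\Gamma(a_i,a_j))^{1/2}$ is constant on classes. The coarea formula gives the integral identity on the tube, and countably many tubes cover $\Theta_{\rm reg}$.

Now consider $h$. By Fubini's theorem, the tube contains a class $C'$ such that, for almost every $u\in\mathbb R^r$, we have $h(E(y,u))=h(y)$ for $\sigma_{C'}$-almost every $y$. For almost every $u$, the image of $C'$ is regular. Averaging with Lemma 9 gives $\bar h(E(y,u))=\int h\,d\sigma_{C'}$ for all $y\in C'$ and almost every $u$.

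The map $E:C'\times\mathbb R^r\to\mathbb R^d$ is onto, since any point lies in the affine normal space at its nearest point of $C'$. It is a smooth map between manifolds of equal dimension, so it sends null sets to null sets. The claim follows. ∎

## B Proof of Theorem 4

Let $y$ be a point of the compact manifold $[\theta]$ nearest to $p$. Then $p-y\perp T_y[\theta]$, so Lemma 8 gives $p-y=\nabla b(y)$ for some $b\in\mathcal A$. Put $v=\nabla b(\theta)$. Lemma 7 gives
$$\theta+v=\Phi_b(\theta)\sim\Phi_b(y)=p.$$
Since $\Gamma(b,b)$ is constant on $[\theta]$, we have $\|v\|=\|p-y\|\le\|p-\theta\|$. For the last claim, take $p$ to be a global minimizer and use $L\in\mathcal A$. ∎

## C Proof of Theorem 5

Let $\mathcal M_t=\{(\theta,v)\in\mathcal M:\theta+tv\in\Theta_{\rm reg}\}$. By Lemma 8, this set is open and has full measure. By Lemma 9(a), $\varphi_t$ maps it onto $\mathcal M_{-t}$, with inverse $\varphi_{-t}$.

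Fix $(\theta,v)\in\mathcal M_t$ and write $v=\nabla b(\theta)$. The tangent vectors to $\mathcal M$ at this point are
$$(\xi,\ \nabla^2b(\theta)\xi+\zeta),\qquad\xi\in\mathbb R^d,\ \zeta\in H_\theta.$$
In the coordinates $(\xi,\zeta)$, the measure $d\theta\,dv$ is Euclidean volume. Because the Hessian is symmetric, the canonical symplectic form of $\mathbb R^{2d}$ restricts to $\langle\xi,\zeta'\rangle-\langle\xi',\zeta\rangle$. Its kernel is $\{\xi\in H_\theta^\perp,\ \zeta=0\}$. The quotient by this kernel is $H_\theta\times H_\theta$ with the standard symplectic form.

The map $\varphi_t$ preserves the canonical form. Its differential therefore maps kernel to kernel and preserves volume on the quotient. On the kernel it acts by $\xi\mapsto(I+t\nabla^2b)\xi$, whose Jacobian is $V(\theta+tv)/V(\theta)$ by Lemma 9(b). Thus $\varphi_t$ preserves $d\theta\,dv/V(\theta)$. ∎

## D Proof of Proposition 6

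We first describe the nearest points along a regular class $C$. Choose $(y_0,p)\in C\times Z$ at minimal distance. As in Appendix B, $p=\Phi_b(y_0)$ for some $b\in\mathcal A$. For every $y\in C$, the point $\Phi_b(y)$ is equivalent to $p$ and so lies in $Z$. Its distance from $y$ is ${\rm dist}(C,Z)$. It is therefore a nearest point of $Z$ to $y$.

Consider the finite, $s$-strongly convex function
$$\psi(\theta)=\frac s2\|\theta\|^2+(1-s)\sup_{p\in Z}\Big(\langle\theta,p\rangle-\frac12\|p\|^2\Big).$$
If $p$ is a nearest point to $\theta$, then $s\theta+(1-s)p\in\partial\psi(\theta)$. The map $G=(\partial\psi)^{-1}$ is defined everywhere and is $s^{-1}$-Lipschitz. Let $D$ be the full-measure set of regular points at which $\psi$ is differentiable. Then $G$ maps $G^{-1}(D)$ bijectively onto $D$, with inverse $T_s$.

By Rademacher's theorem, almost every $q\in G^{-1}(D)$ is a regular point at which $G$ is differentiable. Put $\theta=G(q)$, and choose $b$ as above for $C=[\theta]$. Then $q=\Phi_{(1-s)b}(\theta)$, and $G\circ\Phi_{(1-s)b}$ is the identity on $C$. By Lemma 9, the restriction of $DG(q)$ to $T_q[q]$ has Jacobian $V(\theta)/V(q)$. Each of the remaining $r$ directions is stretched by at most $s^{-1}$. Hence
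$$|\det DG(q)|\le s^{-r}\,V(G(q))/V(q).$$
The area formula for Lipschitz maps now gives
$$\int_D\frac{\phi(T_s\theta)}{V(\theta)}\,d\theta=\int_{G^{-1}(D)}\frac{\phi(q)}{V(G(q))}\,|\det DG(q)|\,dq\le s^{-r}\int\phi\,d\omega.\qquad∎$$

## E Proof of Theorem 1

### E.1 The Form of the Stationary Distribution

Apply Proposition 6 with $Z$ a regular class and $\phi$ the indicator of a small closed $\epsilon$-tube around it. Taking $s=\epsilon/R$ gives
$$\omega\{{\rm dist}(\cdot,Z)\le R\}\le(R/\epsilon)^r\,\omega\{{\rm dist}(\cdot,Z)\le\epsilon\}<\infty\qquad(R>\epsilon).\tag{5}$$
By Assumption 1, the measure in (4) is therefore finite. Its density with respect to $\omega$ is constant on classes, because $\|g_I\|^2=\Gamma(L_I,L_I)\in\mathcal A$. For $h$ as in Lemma 10 and any saturated Borel set $B$, we obtain
$$\int_Bh\,d\mu_\beta=\mu_\beta(B)\int h\,d\mu_\beta.\tag{6}$$

Write $Z_k=(\theta_k,v_k)$. Each $\eta_k$ has a conditional density. By Lemmas 8 and 9(a), the states $Z_k$ stay in $\mathcal M$ almost surely when $\theta_0$ is regular. Let $Q$ be the transition kernel of the main phase, and let $\gamma_\theta$ be the standard Gaussian measure on $H_\theta$. Put
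$$\pi=e^{-\beta L(\theta)}\,\omega(d\theta)\,\gamma_\theta(dv),\qquad\lambda^-(\theta,v)=\lambda(\theta,-v).$$

**Lemma 11 (Warm-up).** *Suppose that $\theta_0$ has a density with respect to Lebesgue measure, or with respect to $\sigma_C$ for a regular class $C$. Then $Z_{K_0}$ has a density with respect to $\hat\omega$.*

We prove this lemma in Section E.2.

**Lemma 12.** *The probability measure $\hat\pi\propto\lambda^-\pi$ is stationary for $Q$, and its $\theta$-marginal is $\mu_\beta$.*

*Proof.* Since $g_I(\theta)\in H_\theta$, we have $\int\langle g_I,-v\rangle_+\,\gamma_\theta(dv)=\|g_I\|/\sqrt{2\pi}$. This identifies the marginal.

For stationarity, we follow the flux computation of Deligiannidis et al. (2019), with Theorem 5 in place of translation invariance. Moving by (2) sends $\lambda^-\pi$ to the measure whose density with respect to $\omega(d\theta)\gamma_\theta(dv)$ is
$$\lambda(\theta,v)\int_0^\infty\lambda^-(\theta-tv,v)\exp\Big(-\beta L(\theta-tv)-\int_0^t\lambda(\theta-sv,v)\,ds\Big)dt.$$
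Because $\lambda-\lambda^-=\beta\langle\nabla L,v\rangle$, the exponent equals $-\beta L(\theta)-\int_0^t\lambda^-(\theta-sv,v)\,ds$. Since $\lambda^-\ge C_P$, the outer integral equals $e^{-\beta L(\theta)}$. The move therefore sends $\lambda^-\pi$ to $\lambda\pi$.

Now fix $\theta$. Idle steps preserve the part $C_P\gamma_\theta$ of $\lambda\gamma_\theta$. Under $\langle g_I,v\rangle_+\gamma_\theta(dv)$, the component of $v$ along $g_I$ is Rayleigh distributed and independent of the others. The update (3) thus sends this measure to $\langle g_I,-v\rangle_+\gamma_\theta(dv)$. Averaging over $I$ shows that the velocity update sends $\lambda\pi$ to $\lambda^-\pi$. ∎

### E.2 Directions Generated by the Random Coefficients

Define the vector fields
$$X=v\cdot\nabla_\theta,\qquad Y_a=\nabla a(\theta)\cdot\nabla_v\quad(a\in\mathcal A).\tag{7}$$
They are tangent to $\mathcal M$. Direct computation gives
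$$[X,Y_a]=-\nabla a\cdot\nabla_\theta+(\nabla^2a\,v)\cdot\nabla_v,\tag{8}$$
$$[Y_b,[X,Y_a]]=Y_{\Gamma(a,b)}.\tag{9}$$
Hence the Lie algebra generated by $X,Y_{\ell_1},\dots,Y_{\ell_n}$ contains $Y_a$ and $[X,Y_a]$ for every $a\in\mathcal A$.

We also use the following observation, which follows from Lemma 9(a) by induction.

**(T)** Run (1) from all points $y$ of a regular class $C$, with the same coefficients and mini-batches. Suppose that one of these runs visits only regular points. Then the states at step $k$ are $(y_k,\nabla b_k(y_k))$ for a common $b_k\in\mathcal A$, and $y\mapsto y_k$ is a diffeomorphism from $C$ onto a regular class.

*Proof of Lemma 11.* Fix a component $C^\circ$ of $C$. Let
$$\Psi_j:C^\circ\times\mathbb R^{2nj}\to\mathbb R^{2d}$$
give the state after $j$ passes through the data, as a function of the initial point and of all coefficients, which may here be arbitrary real numbers. This map is analytic. Let $\rho_j$ be its maximal rank.

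Call an argument *good* if $\Psi_j$ has rank $\rho_j$ there and the run visits only regular points. The good arguments form an open set of full measure. Indeed, a Gram determinant that is nonzero on $C$ remains nonzero at every step when all coefficients vanish, and it depends analytically on the argument. Good arguments are mapped into $\mathcal M$, so $\rho_j\le d+r$. Also, $\rho_0=d-r$ and $\rho_{j+1}\ge\rho_j$.

Suppose that $\rho_{j+1}=\rho_j$. The image of a small neighborhood of a good argument of $\Psi_j$ is a submanifold $S$ of dimension $\rho_j$. At zero values of the new coefficients, the derivatives of $\Psi_{j+1}$ with respect to them are $X$ and $-Y_{\ell_i}$. These fields must be tangent to $S$, and so must all their brackets.

The fields $Y_a$ span $\{0\}\times H_\theta$. By (8), the $\theta$-components of the fields $[X,Y_a]$ span $H_\theta$. By (T), varying the initial point gives tangent vectors whose $\theta$-components span $H_\theta^\perp$. Thus $\rho_j=d+r$.

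The rank therefore increases at every pass until it equals $d+r$, which takes at most $2r\le2d$ passes. So $\Psi_{2d}$ is a submersion into $\mathcal M$ almost everywhere, and preimages of null sets are null. This proves the claim for $\sigma_C$.

For the Lebesgue case, let $N\subset\mathcal M$ be null and put $\phi(\theta)=P(Z_{K_0}\in N\mid\theta_0=\theta)$. We have shown that $\bar\phi=0$, so $\phi=0$ almost everywhere by Lemma 10. ∎

Call a measurable function $F$ on $\mathcal M$ *conserved* if $F(Z)=F(Z')$ almost surely when $Z\sim\hat\pi$ and $Z'\sim Q(Z,\cdot)$.

**Lemma 13.** *Every conserved function has the form $F(\theta,v)=h(\theta)$ almost everywhere, with $h(\theta+v)=h(\theta)$ for $\hat\omega$-almost every $(\theta,v)$.*

*Proof.* Replacing $F$ by $\arctan F$, we may assume that it is bounded. Idle steps give $F\circ\varphi_t=F$ almost everywhere, for almost every $t>0$. Hence $XF=0$ in the sense of distributions on $\mathcal M$.

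Next consider updates with $I=(i,\dots,i)$. By the preceding identity and Theorem 5, we have $F(\theta,v)=F(\theta,v')$ for almost every $(\theta,v)$ with $\langle\nabla\ell_i,v\rangle>0$ and almost every $v'\in v+\mathbb R\nabla\ell_i$ with $\langle\nabla\ell_i,v'\rangle<0$. So $F(\theta,\cdot)$ is essentially constant on almost every line parallel to $\nabla\ell_i(\theta)$. This gives $Y_{\ell_i}F=0$.

A distribution annihilated by two vector fields is annihilated by their bracket. By (9), $Y_aF=0$ for all $a\in\mathcal A$. In local coordinates $v=\sum_ju_j\nabla a_j(\theta)$, we have $Y_{a_j}=\partial_{u_j}$. Hence $F=h(\theta)$. Finally, take one $t>0$ with $F\circ\varphi_t=F$ almost everywhere and rescale $v$. ∎

### E.3 Convergence of the Last Iterate

**Lemma 14.** *If a probability measure $\nu$ is absolutely continuous with respect to $\hat\pi$, then $\|\nu Q^{k+1}-\nu Q^k\|_{\rm TV}\to0$.*

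*Proof.* View the main phase in continuous time, with the sum of the learning rates as the clock. Velocity updates occur at rate $\lambda-C_P$. Idle steps form an independent Poisson process of rate $C_P$, which does not affect the path.

Under $\hat\pi$, the learning rates form a stationary sequence of positive variables, so their sum is almost surely infinite. The same holds under $\nu$. Fix $T>0$, and let $U_T$ and $N_T$ be the finite numbers of velocity updates and idle steps in $[0,T]$.

Let $W_j$ be the state just after the $j$-th event following time $T$. The Poisson variable $N_T$ is independent of $(U_T,W_1,W_2,\dots)$. Whenever $k>U_T+N_T$, the state after $k$ steps is $W_{k-U_T-N_T}$. Therefore
$$\limsup_{k\to\infty}\|\nu Q^{k+1}-\nu Q^k\|_{\rm TV}\le\|{\rm Law}(N_T)-{\rm Law}(N_T-1)\|_{\rm TV}.$$
The right-hand side equals $\max_jP(N_T=j)$, which tends to zero as $T\to\infty$. ∎

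*Proof of Theorem 1.* Start from either kind of initial law in Lemma 11, and let $\nu$ be the law of $Z_{K_0}$. Since $\hat\pi$ and $\hat\omega$ have the same null sets, $\nu$ has a density with respect to $\hat\pi$. By the mean ergodic theorem in $L^1(\hat\pi)$, the averages $\nu_N=N^{-1}\sum_{j<N}\nu Q^j$ converge in total variation to a stationary measure $F\hat\pi$. For each fixed $N$, Lemma 14 gives
$$\limsup_{k\to\infty}\|\nu Q^k-F\hat\pi\|_{\rm TV}\le\limsup_{k\to\infty}\|\nu_NQ^k-F\hat\pi\|_{\rm TV}\le\|\nu_N-F\hat\pi\|_{\rm TV}.$$
Hence $\nu Q^k\to F\hat\pi$.

Stationarity of $F\hat\pi$ means that $\mathbb E[F(Z)\mid Z']=F(Z')$ for one step $Z\to Z'$ started from $\hat\pi$. The variables $F(Z)$ and $F(Z')$ have the same law. Equality in Jensen's inequality for the square root shows that they are equal almost surely. So $F$ is conserved. Lemma 13 and (6) now prove (ii).

If $r=d$, the regular classes are finite and $V\equiv1$. A point mass at a regular point then has a density with respect to $\sigma_C$. Moreover, $H_\theta=\mathbb R^d$ forces $h$ to be constant. This proves (iii).

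For (i), note that the conditional law of $(\eta_k,I_k,\alpha_k)$ depends on the state $(\theta,v)$ only through the functions
$$t\mapsto L_I(\theta+tv),\qquad t\mapsto\Gamma(L_I,L_I)(\theta+tv).$$
By Lemma 7 and (T), runs from equivalent regular points can be coupled to remain equivalent at all times. For saturated events, we may therefore replace $\theta_0$ by a sample from $\sigma_{[\theta_0]}$. The convergence just proved, together with (6), gives the first claim.

For the second claim, Birkhoff's theorem shows that the frequency of visits to $B$ by the stationary chain converges almost surely to $G(Z)$, where $Z$ is the initial state. Here $G$ is the orthogonal projection of $\mathbf 1_B(\theta)$ onto the conserved functions in $L^2(\hat\pi)$, and $0\le G\le1$. Lemma 13 and (6) give
$$\int G^2\,d\hat\pi=\int G\,\mathbf 1_B\,d\hat\pi=\mu_\beta(B)\int G\,d\hat\pi=\Big(\int G\,d\hat\pi\Big)^2.$$
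Thus $G=\mu_\beta(B)$ almost everywhere. The almost sure statement passes to $\nu$ by absolute continuity. ∎

## F Proof of Theorem 2

(i) The set $\{L<L^*+\epsilon\}$ is nonempty, open and saturated, so it has positive $\mu_\beta$-measure. By Theorem 1(i), it is visited almost surely. Letting $\epsilon\to0$ along a sequence proves the first claim. For $\beta\ge1$,
$$\mu_\beta\{L>L^*+\epsilon\}\le\frac{e^{-(\beta-1)\epsilon}\int(C_P+\beta\,\mathbb E_I\|g_I\|)\,e^{-(L-L^*)}\,d\omega}{C_P\,e^{-\beta\epsilon/2}\,\omega\{L<L^*+\epsilon/2\}}.$$
The integral is $O(\beta)$ by (5), so the ratio tends to zero. Theorem 1(i) gives the second claim.

(ii) Put $\kappa=c_1/c_0$ and $x(\theta)=\beta(L(\theta)-L^*)$. Assumption 2 implies $\kappa\ge2$. Let $\nu_\beta\propto e^{-\beta L}\omega$ be a probability measure. We use Proposition 6 with
$$Z=\arg\min L,\qquad s^{-2}=8\kappa(1+\beta L^*/r).$$
Since $L\ge c_0\|\cdot\|^2$, we have ${\rm dist}(\theta,Z)\le2\sqrt{L(\theta)/c_0}$. The gradient of $L$ vanishes on $Z$, so smoothness gives
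$$x(T_s\theta)\le2\kappa s^2\beta L(\theta)=\frac{\beta L^*+x(\theta)}{4(1+\beta L^*/r)}\le\frac r4+\frac{x(\theta)}4.$$
Taking $\phi=e^{-x}$ in Proposition 6 yields
$$\int e^{3x/4}\,d\nu_\beta\le e^{r/4}s^{-r}\le\big(14\kappa(1+\beta L^*/r)\big)^{r/2}.\tag{10}$$

A nonnegative function with a $c_1$-Lipschitz gradient satisfies $\|\nabla\ell_i\|^2\le2c_1\ell_i$. Hence $\mathbb E_I\|g_I\|\le\sqrt{2c_1L}$. Using $\beta L\le(2+\beta L^*)e^{x/2}$, we obtain
$$\frac{d\mu_\beta}{d\nu_\beta}\le1+\frac{\beta\sqrt{c_1L}}{C_P}\le Ae^{x/4},\qquad A=1+\frac{\sqrt{c_1\beta(2+\beta L^*)}}{C_P}.$$
Together with (10), this gives
$$\int e^{x/2}\,d\mu_\beta\le A\big(14\kappa(1+\beta L^*/r)\big)^{r/2}.$$
Markov's inequality and Theorem 1(i) complete the proof. ∎

## G Proof of Proposition 3

(i) Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one at $e_1$, and supported in the closed ball of radius $1/2$ around $e_1$. Put
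$$L(\theta)=\|\theta\|^2+2-2\chi(\theta).$$
Then Assumption 2 holds with $c_0=1$, and $L^*\le1$. The line $\mathbb R\theta_0$ misses the ball when its angle with the first axis exceeds $\pi/6$. This has probability $2/3$ for $d=2$ and at least $2/3$ for larger $d$. On such a line, $\nabla L(\theta)=2\theta$ and $L\ge2$. By induction, all iterates stay on the line.

(ii) Let $\chi_j$ be the convolution of $\chi$ with $\mathcal N(0,I_d/j)$, and define $L_j$ with $\chi_j$ in place of $\chi$. These losses are analytic and satisfy both assumptions with common constants. The differences $L_j-L$ and $\nabla L_j-\nabla L$ tend to zero uniformly.

Run Algorithm 1 on $L_j$ and on $L$ with common random numbers. Obtain $\eta_k$ by equating the integrated rate in (2) to an exponential variable, and choose between an idle step and an update with a uniform variable. Since $\lambda\ge C_P$, the learning rate depends continuously on the state and the gradient field. Almost surely there is no tie in the choice of step, and the gradient is nonzero at every main-phase velocity update.

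By induction, the first $K$ iterates for $L_j$ converge almost surely to those for $L$. Part (i) and Fatou's lemma give
$$\liminf_{j\to\infty}P\Big(\min_{k\le K}L_j(\theta_k)\ge\min L_j+\tfrac12\Big)\ge\frac23.$$
Taking $j$ large proves the claim. ∎
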